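# Sparse Estimation of Heterogeneous Treatment Effects: From Minimax Rates to a Computational Barrier

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that the conditional average treatment effect (CATE), the outcome regressions and the propensity score have $d_\tau$, $d_\mu$ and $d_\pi$ nonzero coefficients. Up to logarithms, the DR-learner then has squared error at most $d_\tau/n+d_\mu d_\pi/n^2$. We study how far this bound can be improved. We assume linear outcome regressions, a linear or logistic propensity score, overlap, and well-conditioned sub-exponential covariates whose dimension is a large enough power of $n$.

Let $d_\wedge$ and $d_\vee$ be the smaller and the larger of $d_\mu$ and $d_\pi$. We show that the minimax rate is $d_\tau/n+d_\wedge^2/n^2$, up to logarithms. In polynomial time we attain this rate with its second term multiplied by $q=\min\{d_\tau,d_\vee/d_\wedge\}$. Under the planted clique conjecture, no polynomial-time learner does better by a power of $n$, provided that $qd_\wedge=O(n^{2/3})$ or that the propensity score is logistic and $d_\mu\le d_\pi$. For linear propensity scores, statistical query algorithms must pay the factor $q$ at all sparsity exponents. Thus there are regimes in which the oracle rate is statistically attainable but, under the conjecture, the DR-learner has the best exponent of any efficient learner.

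## 1 INTRODUCTION

Treatment effects are often believed to depend on fewer covariates than outcomes or treatment decisions do. Two-step learners exploit this belief by fitting nuisance functions first and a simpler model for the effect afterwards. Curth and van der Schaar (2021) compare such learners through the remainder that the first step leaves in the second. In their sparse linear setting (Assumption 4 and Corollary 1), the best guarantee belongs to the DR-learner of Kennedy (2023). Without logarithms, it reads
$$R_{\rm DR}=\frac{d_\tau}{n}+\frac{d_\mu d_\pi}{n^2}.$$
The first term is the oracle rate, which would remain if the nuisance functions were known.

It is natural to expect that the second term can be reduced cheaply. For a single coefficient, convex programs replace the product $d_\mu d_\pi$ by $d_\wedge^2$. We find that the same replacement is statistically possible for the whole CATE function, but that heterogeneity can make it computationally hard. The two relevant rates are
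$$R_{\rm stat}=\frac{d_\tau}{n}+\frac{d_\wedge^2}{n^2},\qquad R_{\rm poly}=\frac{d_\tau}{n}+q\,\frac{d_\wedge^2}{n^2},\qquad q=\min\Big\{d_\tau,\frac{d_\vee}{d_\wedge}\Big\}.$$

For example, take $d_\tau=n^{0.1}$, $d_\mu=n^{0.55}$ and $d_\pi=n^{0.65}$. The oracle rate $n^{-0.9}$ is then attainable, and the lasso fits every nuisance function at its usual rate. Yet a polynomial-time learner that improves the exponent of $R_{\rm DR}\asymp n^{-0.8}$ would refute the planted clique conjecture.

**Contributions** We prove three results in the model of Section 2, with $d\ge n^3$ covariates in the lower bounds.

1. The minimax rate is $R_{\rm stat}$, up to logarithms. It is attained by one member of a family of learners whose polynomial-time member attains $R_{\rm poly}$.
2. Under the planted clique conjecture, the exponent of $R_{\rm poly}$ is optimal in polynomial time if $qd_\wedge=O(n^{2/3})$, or if the propensity score is logistic and $d_\mu\le d_\pi$.
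3. For linear propensity scores and all sparsity exponents, the term $qd_\wedge^2/n^2$ is unavoidable, up to logarithms, with polynomially many statistical queries. This requires no conjecture.

### 1.1 Related Work

Orthogonal CATE learners have second-order remainders (Nie and Wager, 2021; Foster and Syrgkanis, 2023; Kennedy, 2023). Minimax theory for the CATE has concentrated on smoothness classes (Kennedy et al., 2024; Hou and Li, 2026; Liu and Neykov, 2026). For average effects, Jin and Syrgkanis (2025) show that the product remainder is optimal when only the accuracy of the nuisance estimates is known. Our learners know the full model, and the obstacle is computation.

For a scalar target in a sparse model, the rate is governed by the sparser nuisance function (Cai and Guo, 2017; Javanmard and Montanari, 2018; Bellec and Zhang, 2022). Gu et al. (2026), Gu (2026) and Hu and Simchi-Levi (2026) have recently settled the scalar problem for general function classes. Applying a scalar bound to each of $d_\tau$ coefficients gives the remainder $d_\tau d_\wedge^2/n^2$. Our question is whether this extra factor $d_\tau$ is necessary.

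Our learners build on known devices. These are the balancing weights of Athey et al. (2018), the cross-sample outcome balancing of Wang and Shah (2024) and Gu (2026), and the Dantzig selector (Candès and Tao, 2007). The polynomial-time learner is a direct combination of them. To reach the minimax rate, we balance all sparse submatrices of a weighted Gram matrix.

Planted clique reductions for sparse estimation go back to Berthet and Rigollet (2013). We use the Gaussianization of Ma and Wu (2015) and the statistical query argument of Feldman et al. (2017). Related barriers are known for sparse canonical correlation (Gao et al., 2017) and for certifying restricted isometry (Wang et al., 2016). We also recall, but have not been able to consult, a preprint of Xie and Huang (2026). It gives low-degree and sparse canonical correlation evidence of a related barrier for testing linear functionals in sparse regression. To our knowledge, neither the minimax rate below nor a computational gap has been established for sparse linear CATE estimation.

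## 2 PROBLEM DEFINITION

We observe $n$ independent copies of $(X,W,Y)\in\mathbb R^d\times\{0,1\}\times\mathbb R$. Let $\pi(x)=\mathbb P(W=1\mid X=x)$ and $\mu_w(x)=\mathbb E[Y\mid X=x,W=w]$. Under consistency, unconfoundedness and overlap, the CATE is $\tau=\mu_1-\mu_0$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_{\psi_1}$ for the sub-exponential norm, and $\ell=\log n$.

**Assumption 1.** [Sparsity] We have $\mu_w(x)=x^\top m_w$, $\tau(x)=x^\top\theta$ and $\pi(x)=g(x^\top b)$. The vectors $m_w$, $\theta$ and $b$ have at most $d_\mu$, $d_\tau$ and $d_\pi$ nonzero entries. The known link $g$ is either linear, $g(y)=y$, or logistic.

**Assumption 2.** [Overlap and design] Almost surely, $\omega\le\pi(X)\le1-\omega$ and $|\mu_w(X)|\le1$. Moreover $\|Y\|_{\psi_1}\le C_0$, and for all $u\in\mathbb R^d$,
$$\mathbb E(u^\top X)^2\ge|u|^2/C_0,\qquad\|u^\top X\|_{\psi_1}\le C_0|u|.$$
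Here $\omega\in(0,1/4]$ is fixed and $C_0$ is a sufficiently large constant.

**Assumption 3.** [Growth] For $f\in\{\tau,\mu,\pi\}$ we have $d_f=\lceil n^{a_f}\rceil$, with fixed $a_\mu,a_\pi\in(0,1)$ and $a_\tau\in[0,a_\mu]$. The dimension $d$ is at most a fixed power of $n$.

Let $\mathcal P$ be the resulting set of distributions. The linear link is the case considered by Curth and van der Schaar. The design condition covers Gaussian covariates together with their pairwise interactions.

A learner knows $\mathcal P$ and returns a function $\hat\tau$. Its error is the integrated squared error
$$\mathcal E(\hat\tau)=\int(\hat\tau-\tau)^2\,d\mathbb P_X.$$
The learner *attains* $R$ if, for all large $n$ and all $\mathbb P\in\mathcal P$, we have $\mathcal E(\hat\tau)\le R$ with probability at least $0.9$.

A polynomial-time learner may be randomized, and must return a function that can be evaluated in polynomial time. As in Ma and Wu (2015), real numbers are read to polynomially many bits, and we suppress the rounding.

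## 3 BALANCED TWO-STEP LEARNERS

For a vector $z$, let $|z|_{(s)}$ be the Euclidean norm of its $s$ largest entries in absolute value. For a matrix $M$, let
$$\|M\|_s=\max\{|u^\top Mu'|:\ u,u'\text{ are }s\text{-sparse unit vectors}\}.$$
Split the data into three equal folds, with empirical averages $\hat{\mathbb E}_0,\hat{\mathbb E}_1,\hat{\mathbb E}_2$. For an integer $1\le h\le d_\tau$, put
$$R_h=\frac{d_\tau}{n}+\min\Big\{\frac{d_\tau}{h},\frac{d_\vee}{d_\wedge}\Big\}\frac{d_\wedge^2}{n^2}.$$
Then $R_1=R_{\rm poly}$ and $R_{d_\tau}=R_{\rm stat}$. Let $\lambda=\ell^{C_1}/\sqrt n$ and $\varrho=\ell^{C_2}\sqrt{R_h}$, where first $C_1$ and then $C_2$ are taken large enough.

**Nuisance estimation** On fold 0, fit $m_0$ and $b$ by the lasso, as specified in Lemma 2. Write $\hat\mu_0(x)=x^\top\hat m_0$, $\hat\pi(x)=g(x^\top\hat b)$ and $\dot g(x)=g'(x^\top\hat b)$.

**Balancing** Assign numbers $(r_i,u_i,w_i)$ to the units of fold 2 by the first rule that applies.

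(a) If $d_\vee/d_\wedge\le d_\tau/h$, take $(r,u,w)=(W-\hat\pi,\ \hat\mu_0,\ W)$.

(b) If $d_\mu\le d_\pi$, find numbers $p_i\in[\omega,1-\omega]$ such that
$$\big\|\hat{\mathbb E}_2[(W-p)XX^\top]\big\|_h\le\lambda\sqrt h,\tag{1}$$
and take $(r,u,w)=(W-p,\ \hat\mu_0,\ W)$.

(c) Otherwise, find numbers $u_i\in[-1,1]$ such that
$$\big\|\hat{\mathbb E}_2[u\,\dot g\,XX^\top]-\hat{\mathbb E}_1[Y\dot g\,XX^\top]\big\|_h\le\lambda\sqrt h,\tag{2}$$
and take $r=w=W-\hat\pi$.

Each solution is chosen using only the data that appear in its constraint.

**CATE estimation** Let $\Psi(\theta')=\hat{\mathbb E}_2[rX(Y-u-wX^\top\theta')]$. Return $\hat\tau(x)=x^\top\hat\theta$, where
$$\hat\theta\in\arg\min\{|\theta'|_1:\ |\Psi(\theta')|_{(d_\tau)}\le\varrho\}.$$
If any of the programs is infeasible, return zero.

## 4 THEORETICAL ANALYSES

All proofs are in the supplement.

**Statistical Limits**

**Theorem 1.** [Upper bounds] *Under Assumptions 1–3, the learner with parameter $h$ runs in time $(nd)^{O(h)}$ and attains $\ell^CR_h$ for a constant $C$.*

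**Theorem 2.** [Minimax lower bound] *Under Assumptions 1–3 with $d\ge n^3$, no learner attains $\ell^{-9}R_{\rm stat}$.*

To see the role of $h$, consider rule (b). The bias of $\Psi(\theta)$ is $M(m_0-\hat m_0)$, where $M$ is the matrix in (1). A linear program can make every entry of $M$ of order $n^{-1/2}$. A $d_\tau\times d_\mu$ submatrix may then still have norm $\sqrt{d_\tau d_\mu/n}$, whereas the true propensity score gives $\sqrt{(d_\tau+d_\mu)/n}$.

The two norms have the same order for a constant effect. For a heterogeneous effect, the worse case occurs when $M$ hides a block of small entries with a common sign. Finding such a block resembles finding a planted clique.

**Computational Limits** Let $G(N,1/2,\kappa)$ be the random graph $G(N,1/2)$ with a clique added on $\kappa$ uniformly chosen vertices. We use the following standard conjecture.

**Planted clique conjecture.** For any $\eta>0$ and any sequence with $N\to\infty$ and $\kappa\le N^{1/2-\eta}$, no randomized polynomial-time test between $G(N,1/2)$ and $G(N,1/2,\kappa)$ has error probabilities that eventually sum to at most $1/2$.

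**Theorem 3.** [Polynomial-time lower bound] *Let Assumptions 1–3 hold with $d\ge n^3$, and suppose that either*

*(i) the link is logistic and $d_\mu\le d_\pi$, or*

*(ii) $qd_\wedge=O(n^{2/3})$, with either link.*

*Under the planted clique conjecture, no polynomial-time learner attains $n^{-c}R_{\rm poly}$ for any $c>0$.*

Condition (ii) is needed because, outside case (i), our reduction produces data that satisfy Assumption 1 only approximately. For the linear link we can remove the condition within a restricted class of algorithms.

A *statistical query learner* submits functions $f(X,W,Y)\in[0,1]$ adaptively. For each, it receives an arbitrary number within $\max\{1/n,\sqrt{\bar f(1-\bar f)/n}\}$ of $\bar f=\mathbb Ef$. This is the VSTAT$(n)$ model of Feldman et al. (2017).

**Theorem 4.** [Statistical query lower bound] *Let Assumptions 1–3 hold with $d\ge n^3$ and the linear link. For every statistical query learner that makes at most $n^{\ell/20}$ queries, there are $\mathbb P\in\mathcal P$ and valid answers under which*
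$$\mathcal E(\hat\tau)\ge\ell^{-9}\,q\,d_\wedge^2/n^2$$
*with probability at least $1/2-o(1)$.*

**Consequences for Choosing a Learner** If $d_\vee\le d_\tau d_\wedge$, then $R_{\rm poly}=R_{\rm DR}$. Within the scope of Theorem 3, the DR-learner's bound then has the best exponent available to any efficient method, including jointly trained networks. If $d_\vee\gg d_\tau d_\wedge$, one linear program reduces its remainder.

The conditions for the oracle rate are as follows, at the level of exponents.

| Learners | Condition for the oracle rate | Status |
|---|---|---|
| DR-learner | $d_\mu d_\pi\le nd_\tau$ | Known to be sufficient |
| Polynomial time | $d_\mu d_\pi\le nd_\tau$ or $d_\wedge^2\le n$ | Sufficient, and necessary under the hypotheses of Theorem 3 |
| Unrestricted | $d_\wedge^2\le nd_\tau$ | Necessary and sufficient |

The gap can be large. Take the logistic link and let $(a_\tau,a_\mu,a_\pi)$ approach $(1/3,2/3,1)$. The minimax exponent then approaches $2/3$, while the polynomial-time exponent approaches $1/3$.

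## 5 CONCLUSION

In sparse linear models, the product remainder can be statistically suboptimal and yet, under the planted clique conjecture, optimal in polynomial time. This gap is absent for constant effects.

Several questions remain open. We have not optimized logarithms or adapted to unknown sparsity. The reduction does not cover parameters outside (i) and (ii). Our computationally hard designs contain interactions, so we have not proved hardness for sub-Gaussian designs.

## References

Athey, S., Imbens, G. and Wager, S. (2018). Approximate residual balancing. *JRSS B*.

Bellec, P. and Zhang, C.-H. (2022). De-biasing the lasso with degrees-of-freedom adjustment. *Bernoulli*.

Berthet, Q. and Rigollet, P. (2013). Complexity theoretic lower bounds for sparse principal component detection. *COLT*.

Cai, T. and Guo, Z. (2017). Confidence intervals for high-dimensional linear regression. *Ann. Statist.*

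Candès, E. and Tao, T. (2007). The Dantzig selector. *Ann. Statist.*

Curth, A. and van der Schaar, M. (2021). Nonparametric estimation of heterogeneous treatment effects: From theory to learning algorithms. *AISTATS*.

Feldman, V., Grigorescu, E., Reyzin, L., Vempala, S. and Xiao, Y. (2017). Statistical algorithms and a lower bound for detecting planted cliques. *J. ACM*.

Foster, D. and Syrgkanis, V. (2023). Orthogonal statistical learning. *Ann. Statist.*

Gao, C., Ma, Z. and Zhou, H. (2017). Sparse CCA: Adaptive estimation and computational barriers. *Ann. Statist.*

Gu, Y. (2026). Optimal use of a black-box learner in semiparametric estimation. arXiv:2607.21541.

Gu, Y., Yin, Q., Cai, T. and Fan, J. (2026). Optimally taming biases in black-box models for efficient semiparametric estimation. arXiv:2606.06368.

Hou, Y. and Li, Z. (2026). Minimax rates for pointwise CATE estimation: the role of design smoothness. arXiv:2610.18623.

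Hu, H. and Simchi-Levi, D. (2026). Sharp structure-agnostic minimax risk for partial linear models. arXiv:2609.07997.

Javanmard, A. and Montanari, A. (2018). Debiasing the lasso: Optimal sample size for Gaussian designs. *Ann. Statist.*

Jin, J. and Syrgkanis, V. (2025). Structure-agnostic optimality of doubly robust learning for treatment effect estimation. *COLT*.

Kennedy, E. (2023). Towards optimal doubly robust estimation of heterogeneous causal effects. *Electron. J. Statist.*

Kennedy, E., Balakrishnan, S., Robins, J. and Wasserman, L. (2024). Minimax rates for heterogeneous causal effect estimation. *Ann. Statist.*

Liu, S. and Neykov, M. (2026). Global minimax rates for heterogeneous treatment effect estimation. arXiv:2610.37496.

Ma, Z. and Wu, Y. (2015). Computational barriers in minimax submatrix detection. *Ann. Statist.*

Nie, X. and Wager, S. (2021). Quasi-oracle estimation of heterogeneous treatment effects. *Biometrika*.

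Rudelson, M. and Vershynin, R. (2008). On sparse reconstruction from Fourier and Gaussian measurements. *Comm. Pure Appl. Math.*

Wang, T., Berthet, Q. and Plan, Y. (2016). Average-case hardness of RIP certification. *NeurIPS*.

Wang, Y. and Shah, R. (2024). Debiased inverse propensity score weighting for estimation of average treatment effects with high-dimensional confounders. *Ann. Statist.*

Xie, J. and Huang, D. (2026). Linear functional testing with general loadings in sparse regression. Preprint, cited from memory.

# SUPPLEMENTARY MATERIALS

## A AUXILIARY RESULTS

We write $U\preceq a$ if $U\le\ell^Ca$ with probability $1-o(1)$, uniformly over $\mathcal P$, for some constant $C$. A quantity is *negligible* if it decays faster than every power of $n$.

### A.1 Concentration and nuisance estimation

Sort the entries of a vector $\Delta$ by decreasing magnitude and cut them into blocks $\Delta^{(j)}$ of size $s$. Each entry of a block is at most the average magnitude in the preceding block, so
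$$\sum_j|\Delta^{(j)}|\le|\Delta|+|\Delta|_1/\sqrt s.\tag{3}$$

We use Lemma 3.8 of Rudelson and Vershynin (2008). For fixed $z_1,\dots,z_n\in\mathbb R^d$ with $|z_i|_\infty\le B$ and independent random signs $\sigma_i$,
$$\mathbb E\Big\|\sum_i\sigma_iz_iz_i^\top\Big\|_s\le CB\sqrt s\,\log^2(n+d)\,\Big\|\sum_iz_iz_i^\top\Big\|_s^{1/2}.\tag{4}$$
They state it for the largest operator norm of a principal submatrix. At size $2s$, that quantity lies between $\|\cdot\|_s$ and $2\|\cdot\|_s$.

**Lemma 1.** *Let $\hat{\mathbb E}$ be the average over one fold.*

1. *If $f$ is a function of one observation with $\|f\|_{\psi_1}=O(1)$, and $1\le s\le n$, then $\|(\hat{\mathbb E}-\mathbb E)[fXX^\top]\|_s\preceq\sqrt{s/n}$.*
2. *With probability $1-o(1)$, we have $\hat{\mathbb E}[f(X^\top\Delta)^2]\ge\omega|\Delta|^2/(2C_0)$ for $f\in\{W,1-W\}$ and all $\Delta$ with $|\Delta|_1\le4\sqrt{d_\vee}|\Delta|$.*
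3. *Suppose that the $\xi_i$ are independent and centered given a $\sigma$-field for which all $X_i$ and $e_i$ are measurable. If $\|\xi_i\|_{\psi_1}=O(1)$ and $\max_i|e_i|\preceq1$, then $|\hat{\mathbb E}[\xi eX]|_\infty\preceq n^{-1/2}$.*
4. *With probability $1-o(1)$, every vector $e$ satisfies $|\hat{\mathbb E}[eX]|_{(d_\tau)}\le C\max_i|e_i|$.*

*Proof.* For part 1, we may split $f$ into its positive and negative parts and assume $f\ge0$. Put $z=\sqrt fX$. Assumption 2 gives $\|\mathbb Ezz^\top\|_{\rm op}\le C$ and $\mathbb E\max_i|z_i|_\infty^2\le\ell^C$. Let $D$ be the expectation of the norm to be bounded. Symmetrization, (4) and Cauchy–Schwarz give
$$D\le\ell^C\sqrt{s/n}\,\sqrt{D+C}.$$
As $s\le n$, this implies $D\le\ell^{C'}\sqrt{s/n}$. Now apply Markov's inequality.

For part 2, apply part 1 and (3) with $s=d_\vee$. They give $|(\hat{\mathbb E}-\mathbb E)[f(X^\top\Delta)^2]|=o(|\Delta|^2)$ uniformly on the cone. The expectation is at least $\omega|\Delta|^2/C_0$.

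For part 3, rescale so that $\max_i|e_i|\le1$. Conditional symmetrization and the maximal inequality for Rademacher sums bound the expected norm by $C\sqrt{\log(2d)/n}\;\mathbb E\max_{i,j}|\xi_iX_{ij}|\le\ell^C/\sqrt n$.

For part 4, Cauchy–Schwarz gives the bound $\|\hat{\mathbb E}XX^\top\|_{d_\tau}^{1/2}\max_i|e_i|$, and part 1 bounds the first factor. ∎

For the logistic link, continue $g$ along its tangents outside $g^{-1}([\omega,1-\omega])$. This leaves the model unchanged. For both links, $g'$ is then Lipschitz, bounded, and bounded away from zero. Let $G$ be a primitive of $g$. Minimize
$$\hat{\mathbb E}_0[G(X^\top b')-WX^\top b']+\lambda|b'|_1\quad\text{and}\quad\tfrac12\hat{\mathbb E}_0[(1-W)(Y-X^\top m')^2]+\lambda|m'|_1.$$
Define $\hat b$ and $\hat m_0$ by keeping the $d_\pi$ and $d_\mu$ largest entries of the minimizers.

**Lemma 2.** *We have $|\hat b-b|\preceq\sqrt{d_\pi/n}$ and $|\hat m_0-m_0|\preceq\sqrt{d_\mu/n}$. The same two bounds hold for the maxima of $|X_i^\top(\hat b-b)|$ and $|X_i^\top(\hat m_0-m_0)|$ over fold 2.*

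*Proof.* This is the usual lasso argument. By Lemma 1.3, the gradient of either loss at the truth has sup-norm at most $\lambda/2$ with probability $1-o(1)$. Let $\Delta$ be the error of the minimizer, $J$ the true support, $s$ the sparsity bound, and $B(\Delta)\ge0$ the Bregman divergence of the loss. Optimality gives
$$B(\Delta)\le\tfrac32\lambda|\Delta_J|_1-\tfrac12\lambda|\Delta_{J^c}|_1.$$
Hence $|\Delta|_1\le4\sqrt s|\Delta|$. Lemma 1.2 then gives $B(\Delta)\ge|\Delta|^2/C$, so $|\Delta|\le C\lambda\sqrt s$. Passing to the nearest $s$-sparse vector at most doubles the error. The last claim follows from sub-exponential tails, conditionally on fold 0. ∎

### A.2 Designs for the lower bounds

Let $Z\in\mathbb R^p$ and $Z'\in\mathbb R^{p'}$, where $(p+1)(p'+1)\le n^3$. Set
$$X=(1,\ Z,\ Z',\ Z\otimes Z'),$$
padded to dimension $d$ with independent standard normals. Let $\gamma$ be the law of $X$ when $(Z,Z')$ is standard normal.

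Call a design *nearly Gaussian* if its density with respect to $\gamma$ is uniformly $1+o(1)$ on a set $E$, is zero elsewhere, and $\gamma(E^c)$ is negligible.

**Lemma 3.** *A nearly Gaussian design satisfies the design conditions of Assumption 2. Any $\hat\tau$ can be converted, without knowing the design, into a vector $\hat\theta$ such that $|\hat\theta-\theta|^2\le2\mathcal E(\hat\tau)+\text{negligible}$ for every $\mathbb P\in\mathcal P$ with such a design.*

*Proof.* Under $\gamma$, the coordinates of $X$ are orthonormal polynomials of degree at most two. Gaussian hypercontractivity gives $\|u^\top X\|_{L^j(\gamma)}\le(j-1)|u|$ for $j\ge2$. This implies the sub-exponential bound. It also gives $\mathbb E_\gamma[(u^\top X)^21_{E^c}]\le9\gamma(E^c)^{1/2}|u|^2$, and hence the lower bound on second moments.

Clip $\hat\tau$ to $[-2,2]$, which does not increase its error, and put $\hat\theta=\mathbb E_\gamma[\hat\tau(X)X]$. Bessel's inequality gives $|\hat\theta-\theta|^2\le\mathbb E_\gamma(\hat\tau-X^\top\theta)^2$. The integral over $E$ is at most $2\mathcal E(\hat\tau)$, and the integral over $E^c$ is negligible. ∎

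For a polynomial-time learner, Monte Carlo integration computes $\hat\theta$ to any inverse-polynomial accuracy with probability $1-o(1)$.

In all lower bounds we write $A=2W-1$. Let $\psi(y)=y$ for the linear link and $\psi=\tanh$ for the logistic link. If $\mathbb E[A\mid X]$ is $\psi$ of an $s$-sparse linear form, then $\pi$ has the required form with sparsity at most $s+1$.

For sets $S\subset[p]$ and $S'\subset[p']$ of sizes $k$ and $k'$, define
$$t=\frac{1_S}{\sqrt k},\quad v=\frac{1_{S'}}{\sqrt{k'}},\quad T=t^\top Z,\quad V=v^\top Z',\quad\alpha=\frac1{\ell^2}\sqrt{\frac{k'}n},\quad\beta=\alpha\sqrt k.\tag{5}$$
The variables $T$, $V$ and $TV$ are linear in $X$, with sparsities $k$, $k'$ and $kk'$. We always have $kk'\le d_\vee$, so $\alpha$ and $\beta$ are polynomially small. Overlap and $|\mu_w|\le1$ will therefore hold whenever $|T|,|V|\le\ell$.

## B PROOFS

### B.1 Proof of Theorem 1

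**Step 1: the effect of balancing.** Suppose that $\|M\|_h\preceq\sqrt{h/n}$, and that $\delta$ is $2d_\wedge$-sparse with $|\delta|\preceq\sqrt{d_\wedge/n}$. Split $\delta$ and a $d_\tau$-sparse unit test vector into blocks of size $h$. Cauchy–Schwarz and $h\le d_\tau$ give
$$|M\delta|_{(d_\tau)}\le\|M\|_h\sqrt{\lceil d_\tau/h\rceil\lceil2d_\wedge/h\rceil}\;|\delta|\preceq\sqrt{\frac{d_\tau}n}+\sqrt{\frac{d_\tau}h}\,\frac{d_\wedge}n.\tag{6}$$

**Step 2: the score at the truth.** We show that $|\Psi(\theta)|_{(d_\tau)}\preceq\sqrt{R_h}$. Put $\xi=Y-\mu_W(X)$. Under each rule, $\max_i|r_i|\preceq1$, and $r$ does not use the outcomes of fold 2. Lemma 1.3 therefore gives $|\hat{\mathbb E}_2[r\xi X]|_{(d_\tau)}\preceq\sqrt{d_\tau/n}$.

*Rule (a).* The rest of $\Psi(\theta)$ is
$$\hat{\mathbb E}_2[(W-\pi)(\mu_0-\hat\mu_0)X]+\hat{\mathbb E}_2[(\pi-\hat\pi)(\mu_0-\hat\mu_0)X].$$
By Lemmas 1.3, 1.4 and 2, these terms contribute $\preceq\sqrt{d_\tau/n}$ and $\preceq\sqrt{d_\mu d_\pi}/n$.

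*Rule (b).* By Lemma 1.1, the choice $p_i=\pi(X_i)$ satisfies (1) with probability $1-o(1)$, so the program is feasible. The rest of $\Psi(\theta)$ is $\hat{\mathbb E}_2[(W-p)XX^\top](m_0-\hat m_0)$, which is bounded by (6).

*Rule (c).* Let $\bar\mu=\mu_0+\pi\tau=\mathbb E[Y\mid X]$. Apply Lemma 1.1 to folds 1 and 2, conditionally on fold 0. It shows that $u_i=\bar\mu(X_i)$ satisfies (2) with probability $1-o(1)$. For the selected $u$, the triangle inequality then gives
$$\|M\|_h\le2\lambda\sqrt h,\qquad M=\hat{\mathbb E}_2[(\bar\mu-u)\dot gXX^\top].$$

We have $Y-u-w\tau=\xi+e$, where $e=\bar\mu-u-(\pi-\hat\pi)\tau$. Taylor's formula gives
$$\pi-\hat\pi=\dot g\,X^\top(b-\hat b)+O\big((X^\top(b-\hat b))^2\big).$$
By Lemma 2, the rest of $\Psi(\theta)$ therefore equals
$$\hat{\mathbb E}_2[(W-\pi)eX]+M(b-\hat b)+\hat{\mathbb E}_2[e'X],\qquad\max_i|e_i'|\preceq d_\pi/n.$$
The vector $e$ depends on fold 2 only through its covariates, so Lemma 1.3 bounds the first term. Inequality (6) bounds the second, and Lemma 1.4 bounds the third.

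**Step 3: the last program.** For large $C_2$, the true $\theta$ is feasible with probability $1-o(1)$. Then $|\hat\theta|_1\le|\theta|_1$, so $\Delta=\hat\theta-\theta$ satisfies $|\Delta|_1\le2\sqrt{d_\tau}|\Delta|$.

By Lemma 2, all $\hat\pi(X_i)$ in fold 2 lie in $[\omega/2,1-\omega/2]$ with probability $1-o(1)$. Hence $r_iw_i\ge\omega^2W_i/4$ under each rule. Lemma 1.2 and (3) now give
$$|\Delta|^2/C\le\hat{\mathbb E}_2[rw(X^\top\Delta)^2]=\Delta^\top\big(\Psi(\theta)-\Psi(\hat\theta)\big)\le6\varrho|\Delta|.$$
Thus $\mathcal E(\hat\tau)\le C|\Delta|^2\preceq R_h$.

**Step 4: running time.** All the programs are convex. The norm $\|\cdot\|_h$ and a subgradient are computed by enumerating at most $d^{2h}$ pairs of supports, and $|\cdot|_{(d_\tau)}$ is computed by sorting. After enlarging $C_1$ and $C_2$, the feasible points exhibited above satisfy their norm constraints with a factor of two to spare. The ellipsoid method therefore runs in time $(nd)^{O(h)}$. ∎

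### B.2 Proof of Theorem 2

By Lemma 3, it suffices to bound $|\hat\theta-\theta|^2$ from below. We treat the two terms of $R_{\rm stat}$ separately.

**The oracle term.** Take $p=d_\tau$, $p'=1$ and $\pi=1/2$. Let $Y=W\theta^\top Z+N(0,1)$, with $\theta$ uniform on $\{\pm(\ell\sqrt n)^{-1}\}^{d_\tau}$. Conditioning the design $\gamma$ on $|\theta^\top Z|\le1$ puts this law in $\mathcal P$ and changes it negligibly.

Before conditioning, flipping one sign changes the law of the sample by $O(\ell^{-2})$ in Kullback–Leibler divergence. Each sign is therefore estimated incorrectly with probability at least $1/2-o(1)$. It follows that at least a quarter of the signs are wrong with probability at least $1/3-o(1)$. On that event, $|\hat\theta-\theta|^2\ge d_\tau/(4n\ell^2)$.

**The remainder.** We adapt the mixture argument of Cai and Guo (2017) to a binary treatment. Take $p=1$, $k'=d_\wedge-1$ and $p'=k'^2$. Under $\mathbb P_0\in\mathcal P$, let $X\sim\gamma$ and let $A$ and $Y$ be independent fair signs. For each $S'$, define a law by its density with respect to $\mathbb P_0$:
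$$L_{S'}=\frac{1\{|V|\le\ell\}}{\gamma(|V|\le\ell)}\,\big(1+A\psi(\alpha V)\big)\big(1+Y(\alpha V-\vartheta A)\big),$$
where
$$\vartheta=\alpha\,\mathbb E_\gamma\big[V\psi(\alpha V)\ \big|\ |V|\le\ell\big]=(1+o(1))\alpha^2.$$
This law belongs to $\mathcal P$ and has $\tau=-2\vartheta$.

For each fixed $(A,Y)$, the mean of $L_{S'}$ over $V$ is one, by the choice of $\vartheta$. Also $\mathbb E_0(L_{S'}-1)^2\le C\alpha^2$. For a second set $\tilde S'$, the variables $V$ and $\tilde V$ have correlation $|S'\cap\tilde S'|/k'$. Expanding in Hermite polynomials of $V$ thus gives
$$\mathbb E_0L_{S'}L_{\tilde S'}\le1+C\alpha^2\,\frac{|S'\cap\tilde S'|}{k'}=1+\frac{C|S'\cap\tilde S'|}{n\ell^4}.$$

Draw both sets uniformly and independently. The moment generating function of their overlap is at most that of a Binomial$(k',1/k')$ variable. Hence the mixture of the $n$-sample laws satisfies
$$1+\chi^2\le\mathbb E\,e^{C|S'\cap\tilde S'|/\ell^4}\le\exp(e^{C/\ell^4}-1)\to1.$$
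The mixture and $\mathbb P_0^{\otimes n}$ are thus within $o(1)$ in total variation. Under one of them, $|\hat\theta-\theta|^2\ge\vartheta^2\asymp d_\wedge^2/(n^2\ell^8)$ with probability at least $1/2-o(1)$. ∎

### B.3 Proof of Theorem 3

Suppose that a polynomial-time learner attains $n^{-c}R_{\rm poly}$. We may decrease $c$ freely. We call $d_\mu\le d_\pi$ *case I* and $d_\mu>d_\pi$ *case II*.

**Step 1: parameters.** By Theorem 2, we must have $R_{\rm poly}\ge n^{c/2}R_{\rm stat}$ for large $n$. This implies $q\ge n^{c/2}$ and $qd_\wedge^2/n^2\ge d_\tau/n$. Since $q\le d_\tau$, we get $d_\wedge\ge\sqrt n$, and so $q\le n/d_\wedge\le d_\wedge$. Put
$$k_0=\lfloor qn^{-c/4}\rfloor,\quad\kappa=\lfloor d_\wedge/4\rfloor,\quad N=\lceil\kappa^2n^{c/8}\rceil,\quad p=\lfloor k_0N/\kappa\rfloor,\quad p'=N-p-1.$$
For small $c$ we have $N\le n^2$, $\kappa\le N^{1/2-c/32}$, $p=o(n)$ and $p=o(N)$.

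Given a graph on $N$ vertices, choose an *anchor* outside $[p]$ and label it $0$. Consider the $(p+1)\times p'$ adjacency matrix between $\{0\}\cup[p]$ and the remaining vertices. The final test will try every anchor.

In Steps 2–4, we condition on a planted clique and fix an anchor inside it. Let $S$ be the part of the clique in $[p]$, and let $S'$ be its part among the columns. With probability $1-o(1)$ over the clique, their sizes are $k=(1+o(1))k_0$ and $k'=\kappa-k-1=(1+o(1))\kappa$. We use the notation (5).

**Step 2: a Gaussian matrix.** Let $\varphi$ be the standard normal density. Replace each one in the matrix by a draw from $\varphi(x-1/\ell)$. Replace each zero by a draw from the density proportional to $(2\varphi(x)-\varphi(x-1/\ell))_+$, using rejection sampling.

The expression in brackets is positive for $x\le\ell\log2$. A fair bit is therefore mapped to a standard normal, up to negligible total variation. Up to a negligible error, we obtain
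$$\Gamma=\ell^{-1}\,1_{S\cup\{0\}}1_{S'}^\top+\text{a standard Gaussian matrix}.$$

**Step 3: an observational study.** For $i\le n$, independently draw a fair sign $A_i$, an outcome $Y_i\sim N(0,1)$ and a vector $Z_i\sim N(0,I_p)$. Let $H$ be the $n\times(p+1)$ matrix with rows
$$\frac{(Y_i,\ A_iZ_i^\top)}{\ell\sqrt n}\ \text{ in case I},\qquad\frac{(A_i,\ Y_iZ_i^\top)}{\ell\sqrt n}\ \text{ in case II}.$$
With probability $1-o(1)$, the matrix with rows $Z_i^\top$ has norm $O(\sqrt n)$ and $\max_i|Y_i|=O(\sqrt\ell)$. Then $\|H\|_{\rm op}\le1$. If this inequality fails, we abandon the anchor.

Using a fresh standard Gaussian matrix $\Xi$, let $Z_1',\dots,Z_n'$ be the rows of
$$H\Gamma+(I-HH^\top)^{1/2}\,\Xi.$$
Given all $(A_i,Y_i,Z_i)$, this matrix has mean $\ell^{-1}H1_{S\cup\{0\}}1_{S'}^\top$ and independent Gaussian entries of unit variance. Form $X_i$ as in Section A.2 and put $W_i=(1+A_i)/2$.

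Up to $o(1)$ in total variation, we now have $n$ independent observations from a law $\mathbb Q$. Under $\mathbb Q$, the component of $Z'$ orthogonal to $v$ is independent standard Gaussian noise, and
$$V=\alpha Y+\beta AT+N(0,1)\ \text{ in case I},\qquad V=\alpha A+\beta YT+N(0,1)\ \text{ in case II}.$$

**Step 4: a nearby member of $\mathcal P$.** By Bayes' rule, $Y$ is Gaussian given $(X,A)$ under $\mathbb Q$, with variance $1/\sigma^2$. The conditional means are as follows.

| | $\sigma^2$ | $\mathbb E[A\mid X]$ | $\mathbb E[Y\mid X,A]$ |
|---|---|---|---|
| Case I | $1+\alpha^2$ | $\tanh(\beta TV/\sigma^2)$ | $\alpha(V-\beta AT)/\sigma^2$ |
| Case II | $1+\beta^2T^2$ | $\tanh(\alpha V/\sigma^2)$ | $\beta T(V-\alpha A)/\sigma^2$ |

We define $\mathbb P$ in two stages. First, condition the design of $\mathbb Q$ on $E=\{|T|,|V|\le\ell\}$, whose complement has negligible probability. Under $\mathbb Q$, the law of $V$ given $Z$ is an equal mixture of $N(\pm\beta T,\sigma^2)$ in case I and of $N(\pm\alpha,\sigma^2)$ in case II. On $E$, its density is uniformly $(1+o(1))\varphi$. The conditioned design is therefore nearly Gaussian.

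Second, modify the conditional means and keep the conditional variance of $Y$.

- In case I, replace $\tanh$ by $\psi$. The sparsities of $(\tau,\mu_w,\pi)$ are then at most $(k,\ k+k',\ kk'+1)$.
- In case II, replace the two means by $\psi(\alpha V)$ and $\beta T(V-\alpha A)$. The sparsities are then at most $(k,\ kk'+k,\ k'+1)$.

By Step 1, $\mathbb P\in\mathcal P$ in both cases.

Under condition (i), the second stage changes nothing. Otherwise, it changes each mean by $O(\beta^3\ell^6)$ on $E$. The Kullback–Leibler divergence for $n$ observations is then
$$O(n\beta^6\ell^{12})=O\big((kk')^3/n^2\big),$$
which is $O(n^{-3c/4})$ under condition (ii). In either case, the generated sample is within $o(1)$ of $\mathbb P^{\otimes n}$ in total variation.

**Step 5: the test.** Under $\mathbb P$, the CATE is a constant multiple of $T$, with coefficient $-(2+o(1))\alpha\beta$. Thus $\theta$ has equal entries on the coordinates $Z_j$ with $j\in S$, and vanishes elsewhere. Moreover,
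$$|\theta|^2\asymp\frac{kk'^2}{n^2\ell^8}\asymp\ell^{-8}n^{-c/4}R_{\rm poly}.$$

Run the learner and compute $\hat\theta$ as in Lemma 3. With probability at least $0.9-o(1)$, we have $|\hat\theta-\theta|=o(|\theta|)$. Let $\hat S\subset[p]$ index the $k_0$ coefficients of $Z$ that are largest in absolute value. Only $o(k)$ coefficients can have an error above one third of the common nonzero magnitude in $\theta$. Hence $|\hat S\cap S|=(1-o(1))k_0$, and $\hat S$ spans a subgraph of edge density $1-o(1)$.

The test repeats this procedure for every anchor, stopping the learner at its polynomial time bound. It reports a clique if some $\hat S$ has edge density at least $3/4$. Its power is at least $0.9-o(1)$.

Under $G(N,1/2)$, Hoeffding's inequality bounds the probability that any set of $k_0$ vertices has this density by $N^{k_0}\exp(-\binom{k_0}2/8)$. This tends to zero because $k_0\ge\lfloor n^{c/4}\rfloor$. The test runs in polynomial time, contradicting the conjecture. ∎

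### B.4 Proof of Theorem 4

**Step 1: a packing.** Put $k=\max\{1,\lfloor q/2\rfloor\}$, $k'=\lfloor d_\wedge/4\rfloor$, $p=\lceil k^2n^{1/4}\rceil$ and $p'=\lceil k'^2n^{1/4}\rceil$. Two random $k$-subsets of $[p]$ share more than $\ell$ elements with probability at most $(k^2/p)^\ell\le n^{-\ell/4}$. The same bound holds for $k'$-subsets of $[p']$. A union bound therefore gives $K=\lfloor n^{\ell/10}\rfloor$ pairs $(S_j,S_j')$ such that, for distinct indices, both overlaps are at most $\ell$.

**Step 2: nearly orthogonal alternatives.** Let $\mathbb P_0$ be as in Section B.2. For each pair, define in case I
$$\begin{aligned}L&=(1+A\beta TV)\big(1+Y\alpha(V-\beta AT)\big)\\&=1+A\beta TV+Y\alpha V(1-\beta^2T^2)+AY\alpha\beta T(V^2-1),\end{aligned}$$
and in case II
$$\begin{aligned}L&=(1+A\alpha V)\big(1+Y\beta T(V-\alpha A)\big)\\&=1+A\alpha V+Y\beta(1-\alpha^2)TV+AY\alpha\beta T(V^2-1).\end{aligned}$$
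Let $\mathbb P_j$ have density $L_j=L1_E/\gamma(E)$ with respect to $\mathbb P_0$, where $E=\{|T|,|V|\le\ell\}$. The product forms show that $\mathbb P_j\in\mathcal P$ and $\tau_j=-2\alpha\beta T$.

For two distinct indices, put $\rho=t^\top\tilde t\le\ell/k$ and $\rho'=v^\top\tilde v\le\ell/k'$. Under $\mathbb P_0$, the signs $A$, $Y$ and $AY$ are orthonormal and $Z$ is independent of $Z'$. The expansions therefore give
$$\big|\mathbb E_0(L-1)(\tilde L-1)\big|\le2(\beta^2\rho\rho'+\alpha^2\rho')\le\frac4{n\ell^2}.$$
Restriction to $E$ changes $L$ negligibly in $L^2(\mathbb P_0)$. For large $n$ and $j\ne j'$, we conclude that
$$\big|\mathbb E_0(L_j-1)(L_{j'}-1)\big|\le\frac1{4n},\qquad\mathbb E_0(L_j-1)^2\le1.\tag{7}$$

**Step 3: one query excludes few alternatives.** Fix a query $f$, and write $f_j=\mathbb E_jf$ and $f_0=\mathbb E_0f$. If $f_0$ is an invalid answer under $\mathbb P_j$, then
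$$\operatorname{Var}_0f\le f_0(1-f_0)\le f_j(1-f_j)+|f_j-f_0|<2n(f_j-f_0)^2.$$
Suppose that this happens for $B\ge1$ indices, which forces $\operatorname{Var}_0f>0$. Sum the identities $f_j-f_0=\mathbb E_0[(f-f_0)(L_j-1)]$ with the appropriate signs. Cauchy–Schwarz and (7) give
$$\frac{B^2}{2n}<B+\frac{B^2}{4n},$$
so $B<4n$. The same count holds for the laws obtained by replacing $Y$ with $-Y$, whose effects are $-\tau_j$.

**Step 4: conclusion.** Choose $j$ and the sign of $Y$ uniformly at random, and answer $f_0$ whenever this answer is valid. Fix the learner's random seed, and consider its run when every answer is $f_0$. By Step 3, the actual run differs from this one with probability at most $4n\cdot n^{\ell/20}/K=o(1)$.

The two laws with index $j$ have the same design. Any fixed output therefore has error at least $\mathbb E_j\tau_j^2$ under one of them. Finally,
$$\mathbb E_j\tau_j^2\asymp\alpha^2\beta^2\asymp\frac{qd_\wedge^2}{n^2\ell^8}.$$
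Averaging over the seed, the index and the sign proves the theorem. ∎
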